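\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Zi}{Z_{inv}}
\newcommand{\Zs}{Z_{spu}}
\DeclareMathOperator{\lab}{label}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dir}{dir}

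\title{Nearly Optimal Counterfactual Supervision for Out-of-Distribution
Generalization under Arbitrary Additive-Noise Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels of counterfactual inputs can help a classifier discard spurious features
when only one training environment is available. Deng and Jia built the CSIB
algorithm on this idea and stated an out-of-distribution (OOD) guarantee for
three specific forms of spurious correlation. We improve this guarantee in two
respects. First, we allow the spurious features to be an \emph{arbitrary}
function of the invariant features, the label and hidden causes, plus
nondegenerate independent noise. The learned classifier is still exactly
invariant. Second, we determine the number of labels needed. In dimension $d$,
with data of diameter $\kappa$ times the noise level,
$O(d\log^2 d\,\log(d\kappa))$ labels suffice, and $\Omega(d\log\kappa)$ are
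necessary once $\kappa\ge(5d)^4$. For the three original forms with $m$
invariant features, the optimal number is $m\log_2(d/m)\pm O(m)$. Our method
reads candidate noise directions from the complex zeros of the moment generating
function of the data. We also show that CSIB can fail under its stated
hypotheses, on an example that our method solves. Like the earlier guarantee,
our results are at the population level.
\end{abstract}

\section{Introduction}

A predictor can be accurate on its training distribution for the wrong reason
\cite{geirhos}. A network trained to detect pneumonia, for example, may learn to
recognize the hospital that produced an X-ray, and then lose accuracy at a new
hospital \cite{zech}. Out-of-distribution (OOD) generalization asks for
predictors that are unaffected by changes in such spurious features.

Invariant risk minimization \cite{irm} seeks these predictors by comparing
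environments. For linear classification, Ahuja et al.\ \cite{ahuja} added an
information bottleneck and obtained a guarantee when the spurious features are a
noisy linear function of the invariant ones. Deng and Jia \cite{dj} then let the
learner request labels of counterfactual inputs. Their main theorem asserts that
the resulting algorithm, CSIB, succeeds from a single environment under three
explicit forms of spurious correlation. This leaves open whether the form of the
correlation matters, and how many labels the task requires. Standard halfspace
learning with label queries does not answer either question. It returns an
approximate normal vector, and any nonzero weight on a spurious feature is fatal
under a large enough shift.

\textbf{Contributions.} Our main result, Theorem~\ref{thm:main}, gives exact OOD
generalization from one environment for every mechanism in
Table~\ref{tab:summary}. Theorem~\ref{thm:lower} gives the corresponding lower
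bounds. They match up to squared logarithms of the dimension in the first two
rows, and up to an additive $5m+3$ in the last. To our knowledge, the first two
rows had no previous guarantee of this kind, and none of the lower bounds was
known. The main new tool is Theorem~\ref{thm:list}. It extracts from any bounded
distribution a polynomially long list of vectors that, with high probability,
contains a basis for the directions of a given, unknown additive noise. Finally,
Theorem~\ref{thm:fail} shows that the guarantee in \cite{dj} is incorrect as
stated, and that our nondegeneracy and orthogonality conditions cannot simply be
dropped.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Mechanism & Mixing $S$ & Labels sufficient & Labels necessary\\
\midrule
$\Zs\leftarrow g(\Zi,Y,H)+W$ & invertible
 & $O(d\log^2 d\,\log(d\kappa))$ & $\frac d8\log_2\kappa$\\[2pt]
$\Zi\leftarrow g(\Zs,H)+W$ & orthogonal
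 & $O(m^2\log^2(2m)\log(d\kappa))$ & $\frac{m^2}8\log_2\kappa$\\[2pt]
(M1)--(M3) of \cite{dj} & orthogonal in (M2)
 & $m\lceil\log_2\frac dm\rceil+4m$ & $\log_2\binom{d-1}m-1$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of counterfactual labels at constant success
probability. Here $g$ is arbitrary and unknown, $H$ is hidden, and $W$ is
nondegenerate independent noise. The first two lower bounds assume
$\kappa\ge(5d)^4$, and the third is attained within (M2). Not knowing the type
of mechanism costs a constant factor.}
\label{tab:summary}
\end{table}

Section~\ref{sec:background} sets up the problem. Section~\ref{sec:assumptions}
gives the assumptions and lower bounds, and Section~\ref{sec:failures} examines
how CSIB fails. Section~\ref{sec:method} presents our method, which
Section~\ref{sec:examples} illustrates. Sections~\ref{sec:related}
and~\ref{sec:conclusion} cover earlier work and limitations. Proofs are in the
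appendix.

\section{OOD generalization: background and formulations}\label{sec:background}

\subsection{Formulation of the problem}

We use the structural equation model (SEM) of \cite{ahuja,dj}. Write
$\bm1(a)=1$ for $a\ge0$ and $\bm1(a)=0$ otherwise.

\begin{Assumption}[Linear classification SEM]\label{as:sem}
In every environment,
\[
Y\leftarrow\bm1(w^*\cdot\Zi)\oplus N,\qquad X\leftarrow S(\Zi,\Zs).
\]
Here $\Zi\in\R^m$, $\Zs\in\R^o$, $m,o\ge1$ and $d=m+o$. The vector $w^*\ne0$,
the invertible matrix $S\in\R^{d\times d}$ and the number $q<1/2$ are fixed and
unknown, and $N\sim\mathrm{Bernoulli}(q)$ is independent of $\Zi$.
\end{Assumption}

The joint law of $(\Zi,N,\Zs)$ may otherwise vary freely with the environment.
Define
\[
\cU=S(\{0\}\times\R^o),\qquad \cI=\cU^\perp,\qquad
\theta^*=S^{-\top}(w^*,0)\in\cI .
\]
Changing $\Zs$ moves $X$ along $\cU$, so a score $\theta\cdot X$ ignores $\Zs$
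exactly when $\theta\in\cI$.

As in \cite{dj}, the learner receives the laws $\PP(X^e,Y^e)$ of finitely many
training environments $e\in\mathcal E_{tr}$. It may also adaptively request the
\emph{counterfactual label} $\lab(x)=\bm1(\theta^*\cdot x)$ of any $x\in\R^d$.
It returns a classifier $f(x)=\bm1(\theta\cdot x+b)$, whose risk is
$R^e(f)=\PP(f(X^e)\ne Y^e)$.

\begin{Definition}
A classifier $f$ \emph{succeeds} if $R^e(f)\le q$ in every test environment
$e\in\mathcal E_{ood}$.
\end{Definition}

Risk $q$ is the conclusion sought in the proof of \cite[Theorem~3]{dj}. It is
the minimax risk if $q=0$, or if $N$ is independent of $X$ in at least one test
environment.

The labels of $v$ and $-v$ determine
$\operatorname{sign}(\theta^*\cdot v)\in\{-,0,+\}$. We call this a \emph{sign
query}. A sign query at a Gaussian vector in $L^\perp$ decides, almost surely,
whether a subspace $L$ contains $\theta^*$.

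\subsection{Background on CSIB}

Each round of CSIB finds a linear representation of least entropy among those
that allow training risk at most $q$. It pushes one input far in both directions
along the row space of this representation and requests the two labels. If they
agree, it projects the row space out and repeats. Otherwise it returns the
current classifier. Theorem~3 of \cite{dj} asserts success in the modes
\[
\text{(M1)}\ \ \Zs\leftarrow A\Zi+W,\qquad
\text{(M2)}\ \ \Zi\leftarrow A\Zs+W,\qquad
\text{(M3)}\ \ \Zs\leftarrow W_1Y+W_0(1-Y),
\]
provided in (M2) that $\Zs$ linearly separates the training labels. The noises
are exogenous. In (M1) and (M2), $W$ is bounded and centered, and is either
continuous or discrete with nonconstant coordinates.

The proof in \cite{dj} uses two further conditions. It takes $S$ to be
orthogonal. Its strict entropy inequalities also need the noise to be
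\emph{nondegenerate}, meaning that no nonzero linear functional of it is almost
surely constant.

\section{OOD generalization: assumptions and learnability}\label{sec:assumptions}

\subsection{Assumptions about the training environments}

\begin{Assumption}[Bounded invariant features]\label{as:bounded}
In each training environment, $\Zi$ has bounded support.
\end{Assumption}

We replace (M1)--(M3) by one condition on one environment.

\begin{Assumption}[Additive noise]\label{as:noise}
There are $e\in\mathcal E_{tr}$, $\sigma>0$, $\cV\in\{\cU,\cI\}$ and
\[
\mu\in\{\PP(X^e),\ \PP(X^e\mid Y^e=0),\ \PP(X^e\mid Y^e=1)\}
\]
such that $\mu$ is the law of $X'+W$, where $X'$ and $W$ are independent,
$W\in\cV$, and $\Var(u\cdot W)\in[\sigma^2,\infty]$ for all unit vectors
$u\in\cV$.
\end{Assumption}

No condition is placed on $X'$. If $\Zs\leftarrow g(\Zi,Y,H)+\widetilde W$ with
$\widetilde W$ nondegenerate and independent of $(\Zi,Y,H)$, then the assumption
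holds for some $\sigma$, with $\cV=\cU$ and $W=S(0,\widetilde W)$. The
class-conditional choices of $\mu$ also allow the noise law to depend on $Y$.
Similarly, $\Zi\leftarrow g(\Zs,H)+\widetilde W$ gives $\cV=\cI$ when $S$ is
orthogonal. The original modes have an additional property.

\begin{Assumption}[Linear mechanism]\label{as:linear}
In Assumption~\ref{as:noise}, $X'$ takes values in a subspace $\cK$ with
$\cK\cap\cV=\{0\}$.
\end{Assumption}

With nondegenerate noise, this holds in each of the three modes:
\begin{itemize}
\item in (M1), with $\cV=\cU$ and $\cK=\{S(z,Az):z\in\R^m\}$;
\item in (M2) with orthogonal $S$, with $\cV=\cI$ and
$\cK=\{S(Az,z):z\in\R^o\}$;
\item in (M3), with a class-conditional $\mu$, $\cV=\cU$ and
$\cK=S(\R^m\times\{0\})$.
\end{itemize}

We do not require bounded spurious features. For $X\sim\mu$, let $\cB$ be the
subspace of all $\theta$ for which $\theta\cdot X$ has bounded support, and let
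$P$ be the orthogonal projection onto $\cB$. Then $PX$ is bounded. Let $D$ be
the diameter of its support, and put
\[
\kappa=\max\{2,D/\sigma\}.
\]
For bounded data, $D$ is simply the diameter of the support of $\mu$.

\subsection{Assumptions about the OOD environments}

We keep the condition that \cite[Assumption~8]{dj} introduced in place of
support overlap.

\begin{Assumption}\label{as:ood}
Among linear classifiers of $\Zi$, every risk minimizer for the uniform mixture
of the training environments is a risk minimizer in every test environment.
\end{Assumption}

All our negative results use \emph{shift instances}. These have $q=0$ and a
single, finitely supported training law $\PP(X,Y)$, with balanced labels and
$\theta^*\cdot X\ne0$. The test environments are the laws of $(X+u,Y)$ for
$u\in\cU$. The law of $(\Zi,Y)$ never changes, so Assumptions~\ref{as:bounded}
and~\ref{as:ood} hold, as do the strict separability and support overlap
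conditions of \cite{ahuja,dj}. If $\theta\cdot u\ne0$, a shift by a large
multiple of $u$ makes the prediction constant. Hence, on a shift instance,
\begin{equation}\label{eq:shift}
\bm1(\theta\cdot x+b)\text{ succeeds}\iff
\theta\in\cI\text{ and the training error is }0 .
\end{equation}

\begin{Theorem}[Labels needed for OOD generalization]\label{thm:lower}
Fix $m,o\ge1$. Suppose a randomized algorithm requests at most $Q$ labels and
succeeds with probability at least $1/2$ on every shift instance with orthogonal
$S$ in one of the following classes.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:noise} holds with $\cV=\cU$, $\sigma=1$ and
$D\le\kappa$, where $\kappa\ge(5d)^4$. Then $Q\ge\frac d8\log_2\kappa$.
\item[(b)] The same holds with $\cV=\cI$. Then $Q\ge\frac{m^2}8\log_2\kappa$.
\item[(c)] Mode (M2) holds with nondegenerate noise and separable spurious
features. Then $Q\ge\log_2\binom{d-1}m-1$.
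\end{enumerate}
\end{Theorem}

\section{Failures of CSIB}\label{sec:failures}

The following examples are shift instances. Here and in the appendix, the
letters $s,\eta,\varepsilon$, with or without indices, denote independent
uniform signs, and $Y=\bm1(s)$.

\subsection{Failure of entropy minimization}

\begin{Example}[Counter-Example 1]\label{ex:one}
Let $S$ be the $3\times3$ identity, $w^*=1$, $\Zs=(s,\eta)$ and
$\Zi\leftarrow4s+\eta+\varepsilon$.
\end{Example}

This is (M2) with nondegenerate noise and separable spurious features. CSIB
removes $s$ in its first round. It then selects and accepts $\Zi-\eta$, which
has less entropy than $\Zi$ but uses a spurious feature.

\subsection{Failure under degenerate noise or oblique mixing}

\begin{Example}[Counter-Example 2]\label{ex:two}
Let $X=(s,0,\varepsilon_1,\varepsilon_2)$ and $m=o=2$. For
$\alpha\in(0,\pi/2)$, put $a=(\cos\alpha,\sin\alpha,0,0)$ and
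$a'=(-\sin\alpha,\cos\alpha,0,0)$. Let $S$ have the columns
$(a\pm\be_3)/\sqrt2$ and $(a'\pm\be_4)/\sqrt2$, and let $w^*=(1,1)$. Then
\[
\sqrt2\,\Zi=s\cos\alpha\,(1,1)+\varepsilon_1(1,-1),\qquad
\sqrt2\,\Zs=-s\sin\alpha\,(1,1)+\varepsilon_2(1,-1).
\]
\end{Example}

Since $s$ is a linear function of either block, (M1), (M2) and (M3) all hold.
Every noise coordinate takes two values, but the noise is degenerate.

\begin{Example}[Counter-Example 3]\label{ex:three}
Let $X=(s,\varepsilon)$, $m=o=1$ and $w^*=1$. For $\alpha\in(2,3)$, define $S$
by $\Zi=\alpha X_1+X_2$ and $\Zs=X_1$.
\end{Example}

This is (M2) with nondegenerate noise and separable spurious features, but $S$
is not orthogonal.

\subsection{Understanding the failures}

\begin{Theorem}\label{thm:fail}
All three examples satisfy the stated hypotheses of \cite[Theorem~3]{dj}. CSIB
fails on Example~\ref{ex:one}. On Examples~\ref{ex:two} and~\ref{ex:three},
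every algorithm that stops after finitely many labels fails with probability
one, for almost every $\alpha$.
\end{Theorem}

In Example~\ref{ex:one}, the spurious features cease to be separable after the
first round, whereas the argument in \cite{dj} needs separability in every
round. A different algorithm can repair this. In the other two examples, a
continuum of incompatible models explains the same data, and finitely many
labels cannot choose among them. We next show that additive noise reduces the
choice to finitely many candidates.

\section{Counterfactual supervision on residues}\label{sec:method}

For a bounded random vector $X$, let $\dir(X)$ be the range of $\Cov(X)$, and
let
\[
F_X(z)=\E\,\ee^{z\cdot X},\qquad z\in\CC^d,
\]
where the dot product is bilinear. We call $W$ a \emph{summand} of $X$ if $X$
has the law of $X'+W$ for some $X'$ independent of $W$. In that case
$F_X=F_{X'}F_W$. At a zero $z$ of $F_W$,
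\[
\nabla F_X(z)=F_{X'}(z)\,\E\big[(W-\E W)\,\ee^{z\cdot W}\big].
\]
The unknown mechanism enters only through the scalar $F_{X'}(z)$. The real and
imaginary parts of this gradient therefore lie \emph{exactly} in $\dir(W)$. The
work is to handle zeros shared by both factors, and to show that a small number
of zeros reveal all of $\dir(W)$.

For $\xi\in\CC^d$ and a zero $\tau$ of $t\mapsto F_X(t\xi)$, define
\[
\rho_X(\xi,\tau)=\operatorname*{Res}_{t=\tau}
\frac{(\nabla F_X)(t\xi)}{F_X(t\xi)}\in\CC^d .
\]
At a simple zero, this equals
$\E[X\ee^{\tau\xi\cdot X}]/\E[(\xi\cdot X)\ee^{\tau\xi\cdot X}]$.

\begin{Theorem}[A short list of noise directions]\label{thm:list}
Let the support of $X\in\R^d$ have diameter at most $D$, and let $\sigma>0$ and
$\delta\in(0,1)$. Set
\[
r=300\,d^{3/2}D/\sigma^2,\qquad T=\lceil3(d+\log_2(1/\delta))\rceil .
\]
Draw $\xi^1,\dots,\xi^T$ independently and uniformly from the unit polydisc of
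$\CC^d$. Let $\cL$ consist of the real and imaginary parts of all
$\rho_X(\xi^k,\tau)$ with $|\tau|\le r$. Then
$|\cL|\le1700\,d^2(D/\sigma)^2T$. For each summand $W$ of $X$ whose covariance
has no eigenvalue in $(0,\sigma^2)$, the set $\cL\cap\dir(W)$ spans $\dir(W)$
with probability at least $1-\delta$.
\end{Theorem}

The list may contain many unrelated vectors. We need not identify them, because
discarding a direction orthogonal to $\theta^*$ never removes the true
classifier. This leads to Algorithm~\ref{alg:csr}. Appendix~\ref{app:main}
specifies the queries that implement its second step.

\begin{algorithm}[h]
\caption{Counterfactual Supervision on Residues (CSR)}\label{alg:csr}
\textbf{Input:} the training laws; which law is $\mu$, and whether $\cV$ is
$\cU$ or $\cI$; $\sigma,\delta$ in cases (a), (b); $m$ in cases (b), (c).
\begin{enumerate}
\item For $X\sim\mu$, form the list $\cL$ of Theorem~\ref{thm:list} for $PX$,
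with failure probability $\delta/2$. In case (c), use instead failure
probability $1/2$ and the least nonzero eigenvalue of $\Cov(PX)$ as $\sigma^2$,
and repeat until $\cL$ spans $\dir(PX)$. Add a basis of $\cB^\perp$ to $\cL$.
\item Use counterfactual labels to find a subspace $L$.
\begin{enumerate}
\item[(a)] If $\cV=\cU$, let $L=\{v\in\cL:\theta^*\cdot v=0\}^\perp$.
\item[(b)] If $\cV=\cI$, let $L$ be the intersection of the $m$-dimensional
subspaces that contain $\theta^*$ and are spanned by vectors of $\cL$.
\item[(c)] Under Assumption~\ref{as:linear}, extend a maximal independent subset
of $\cL$ to a basis of $\R^d$. Let $a_1,\dots,a_d$ be this basis if $\cV=\cI$,
and its dual basis if $\cV=\cU$. Writing $\theta^*=\sum_j\alpha_ja_j$, let
$L=\spn\{a_j:\alpha_j\ne0\}$.
\end{enumerate}
\item Return a minimizer of the average training risk over
$\{\bm1(\theta\cdot x+b):\theta\in L,\ b\in\R\}$.
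\end{enumerate}
\end{algorithm}

\begin{Theorem}[Guarantee of CSR]\label{thm:main}
Let Assumptions~\ref{as:sem}, \ref{as:bounded}, \ref{as:noise} and~\ref{as:ood}
hold, and let $\delta\in(0,1)$. CSR returns a classifier that does not depend on
$\Zs$ and has risk exactly $q$ in every test environment,
\begin{enumerate}
\item[(a)] with probability at least $1-\delta$, using
$O(d\log^2d\,\log(d\kappa/\delta))$ labels, if $\cV=\cU$;
\item[(b)] with probability at least $1-\delta$, using
$O(m^2\log^2(2m)\log(d\kappa/\delta))$ labels, if $\cV=\cI$;
\item[(c)] with probability one, using at most $m\lceil\log_2(d/m)\rceil+4m$
labels and no knowledge of $\sigma$, if Assumption~\ref{as:linear} also holds.
\end{enumerate}
The implied constants are absolute. If the environment in
Assumption~\ref{as:noise} is given but the choices of $\mu$ and $\cV$ are not, a
bound of $Q$ labels becomes $6Q+12$.
\end{Theorem}

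\begin{remark}
Part (c) establishes the conclusion of \cite[Theorem~3]{dj}, for CSR, under the
two conditions implicit in that proof. It does not need separability in (M2),
orthogonality in (M1) and (M3), strict separability of the invariant features,
or knowledge of $q$. The analysis of CSIB allows up to $2(o+1)$ labels, while
for fixed $m$ part (c) uses $O(\log d)$. Parts (a) and (b) remove the
restriction on the form of the mechanism.
\end{remark}

\section{Worked examples}\label{sec:examples}

We illustrate the method by two exact calculations. We have run no numerical
experiments.

\textbf{Counter-Example 1.} Here $X=sb_1+\eta b_2+\varepsilon b_3$, where
$b_1=(4,1,0)$, $b_2=(1,0,1)$ and $b_3=(1,0,0)$. Thus
$F_X(z)=\prod_j\cosh(z\cdot b_j)$, and on almost every line the residues are the
vectors $b_j/(\xi\cdot b_j)$. Step 2(c) with $\cV=\cI$ finds that $\theta^*$
involves only $b_3$. The output is a threshold on $\Zi$, with zero risk under
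every shift.

\textbf{A nonlinear, confounded shortcut.} Let $o=1$ and
$\Zs\leftarrow g(\Zi,Y,H)+\widetilde W$, with $g$ bounded and $\widetilde W$
uniform on $[-1,1]$. Put $u=S(0,1)$. Then $F_X$ has the factor
$\sinh(z\cdot u)/(z\cdot u)$. On almost every line, the residue at
$\tau=i\pi/(\xi\cdot u)$ is a positive multiple of $u/(\xi\cdot u)$, whatever
$g$ and $H$ are. A sign query confirms that $u$ can be discarded.

\section{Related works}\label{sec:related}

\subsection{Theory of OOD generalization}

\textbf{Based on an information bottleneck.} The model is due to Ahuja et al.\
\cite{ahuja}, who treat (M1) under support overlap and need no extra labels
there. Counterfactual supervision in this model, the removal of directions that
do not affect the label, and Assumption~\ref{as:ood} are due to Deng and Jia
\cite{dj}, whose paper is the closest to ours.

\textbf{Based on several environments.} Chen et al.\ \cite{chen} and Wang et
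al.\ \cite{isr} recover invariant subspaces in Gaussian models from few
environments. Zhou et al.\ \cite{zhou} obtain minimax estimation rates under
environment diversity, together with a conditional hardness result. These
recovery guarantees rely on variation between environments, which we do not use.

\textbf{Based on extra supervision.} Bai et al.\ \cite{grit} project out a
subspace estimated from noisy invariant pairs, and bound the resulting target
risk. They assume that pairs whose clean differences span the unstable subspace
are supplied. Here the learner must discover the directions, and the annotator
provides only class labels.

\subsection{Methods for identification and querying}

\textbf{Based on score functions.} Welch, Zhang and Uhler \cite{welch} identify
linearly mixed causal variables, up to layers of the causal graph, from one
observational law and without queries. They require smooth nonlinear mechanisms
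and Gaussian noise in every structural equation. Theorem~\ref{thm:list} concerns
bounded noise of unknown law and needs neither densities nor smoothness.

\textbf{Based on transforms.} Studying convolution factors through entire
characteristic functions is classical \cite{linnik}, and complex zeros appear in
the identifiability argument of \cite{gassiat}. In independent component
analysis, derivatives of the log-characteristic function \cite{yeredor} and zero
lines normal to the mixing columns \cite{xiao} are known to carry the mixing
directions. The basis in Step 2(c) is related to independent subspace analysis
\cite{theis}. What Theorem~\ref{thm:list} adds is a polynomial bound for
multidimensional noise when the other summand is arbitrary.

\textbf{Based on queries.} Parts (a) and (b) of Theorem~\ref{thm:main} use the
point location theorem of Hopkins et al.\ \cite{hklm} as a black box. Part (c)
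uses binary splitting, as in group testing \cite{hwang} and adaptive one-bit
sensing \cite{gupta}. Counting possible outputs is a standard way to prove query
lower bounds \cite{kmt}. Our contribution to Theorem~\ref{thm:lower} is the
construction of the hard instances.

\section{Conclusion, limitations and future work}\label{sec:conclusion}

Nondegenerate additive noise in one environment makes exact OOD generalization
possible with finitely many counterfactual labels, whatever the rest of the
mechanism is. We determined the number of labels up to a squared logarithm when
$\kappa\ge(5d)^4$, and up to an additive $O(m)$ for linear mechanisms.

Like \cite{dj}, we assume linear mixing, exact training laws, and correct labels
for inputs outside the training support. We also use exact arithmetic, and some
of our queries lie on the decision boundary. We prove no bound on sample size or
running time. Zeros of transforms can be badly conditioned \cite{xiao}, so a
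stable finite-sample version is a separate problem. The squared logarithms come
only from \cite{hklm} and would disappear with an optimal point location bound.

\appendix
\section{Proofs}

\subsection{Preliminary}

We use three published results and one counting lemma.

\begin{Fact}[Point location {\cite[Theorem~1.5]{hklm}}]\label{fact:pl}
Let $k\ge2$. Given $v_1,\dots,v_n\in\R^k$ and $\delta\in(0,1/2)$, there is a
randomized algorithm with the following property. For every unknown $h\in\R^k$,
it makes $O(k\log^2k\,\log(n/\delta))$ queries of the form
$\operatorname{sign}(h\cdot y)\in\{-,0,+\}$, and with probability at least
$1-\delta$ it returns all the values $\operatorname{sign}(h\cdot v_j)$
correctly.
\end{Fact}

\begin{Fact}[Zero sets \cite{chirka}]\label{fact:zero}
The zero set $\mathcal Z$ of a nonzero entire function on $\CC^d$ is the union
of a regular part and countably many complex submanifolds of dimension at most
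$d-2$. Near a regular point, $\mathcal Z=\{\psi=0\}$ for a holomorphic $\psi$
with $\nabla\psi\ne0$. Any holomorphic function whose zeros near that point lie
in $\mathcal Z$ is locally $\psi^k$ times a nonvanishing holomorphic function,
for some integer $k\ge0$.
\end{Fact}

\begin{Fact}[Jensen and Poisson--Jensen formulas \cite{hayman}]\label{fact:pj}
Let $\phi\not\equiv0$ be entire on $\CC$. Let $M(t)$ be the mean of $\log|\phi|$
on the circle of radius $t$, and let $n(t)$ count the zeros of modulus at most
$t$, with multiplicity. Then $M(t)\ge\log|\phi(0)|$ and
$n(t)\le M(\ee t)-M(t)$. For $|\zeta|<2$ with $\phi(\zeta)\neq0$,
\[
\frac{\phi'(\zeta)}{\phi(\zeta)}
=\frac1{2\pi}\int_0^{2\pi}
\frac{4\ee^{i\omega}\log|\phi(2\ee^{i\omega})|}{(2\ee^{i\omega}-\zeta)^2}\,d\omega
+\sum_{|a|<2}\Big(\frac1{\zeta-a}+\frac{\bar a}{4-\bar a\zeta}\Big),
\]
where $a$ runs over the zeros of $\phi$ with multiplicity.
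\end{Fact}

\begin{Lemma}\label{lem:count}
Let $J=(J_1,\dots,J_h)$ be uniform on a finite product set. Consider instances
indexed by $(J,l)$, $l\in[h]$, with a common training law and with
$\theta^*=\theta_J$ independent of $l$. Suppose that for each classifier $f$ and
each $l$ there is a set $\mathcal A_l(f)$ such that
$\PP(J_l\in\mathcal A_l(f))\le p\le1$, and $f$ fails on $(J,l)$ unless
$J_l\in\mathcal A_l(f)$. If an algorithm with at most $Q$ labels succeeds with
probability at least $1/2$ on every instance, then
\[
Q\ge h\big(\tfrac12\log_2(1/p)-1\big).
\]
If $h=1$, then $Q\ge\log_2(1/p)-1$.
\end{Lemma}

\begin{proof}
The output $\hat f$ depends on $J$ and the algorithm's random seed, but not on
$l$. Put $\nu(f,J)=\#\{l:J_l\in\mathcal A_l(f)\}$. The success assumption gives
$\E\,\nu(\hat f,J)\ge h/2$. For fixed $f$, independence gives
$\E\,p^{-\nu(f,J)}\le2^h$. Each seed allows at most $2^Q$ outputs, so
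$\E\,p^{-\nu(\hat f,J)}\le2^{Q+h}$. By convexity, $p^{-h/2}\le2^{Q+h}$. When
$h=1$, a union bound over the outputs gives $1/2\le2^Qp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

To specify a shift instance, it suffices to give the training law, an
$m$-dimensional subspace $\cI$, and a vector $\theta^*\in\cI$ with
$s\,\theta^*\cdot X>0$. We then take any orthogonal $S$ whose first $m$ columns
span $\cI$. In this proof the standard basis is $\be_0,\dots,\be_{d-1}$, and
$\mu=\PP(X)$.

\begin{proof}[Proof of (a)]
Let $k=\lfloor\kappa/(5d)\rfloor$. For $i\in[d-1]$ and $j\in[k]$, put
$v_{ij}=\be_i-(j/k)\be_0$, and let
\[
X=dk\,s\,\be_0+\sum_{i,j}\varepsilon_{ij}v_{ij}.
\]
Then $D\le2(1+\sqrt2)dk\le\kappa$. For $J\in[k]^{d-1}$, let
$\theta_J=\be_0+\sum_i(J_i/k)\be_i$. Since $\theta_J\cdot v_{ij}=(J_i-j)/k$, we
have $s\,\theta_J\cdot X>0$ and $\theta_J\perp v_{iJ_i}$ for all $i$.

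For each $l\in[d-1]$, fix a set $K_l\subseteq[d-1]$ of size $o$ that contains
$l$. In instance $(J,l)$, let $\cU=\spn\{v_{iJ_i}:i\in K_l\}$ and
$W=\sum_{i\in K_l}\varepsilon_{iJ_i}v_{iJ_i}$. The nonzero eigenvalues of
$\Cov(W)$ are those of the Gram matrix of these vectors. That matrix is the
identity plus a positive semidefinite matrix, so Assumption~\ref{as:noise} holds
with $\sigma=1$.

By \eqref{eq:shift}, a successful classifier has $\theta_l=(J_l/k)\theta_0$. It
also has $\theta_0>0$, because it separates the class means $\pm dk\,\be_0$. It
therefore determines $J_l$, and Lemma~\ref{lem:count} applies with $h=d-1$ and
$p=1/k$. Since $k\ge\kappa^{3/4}/2$ and $\log_2\kappa\ge12$,
\[
Q\ge(d-1)\big(\tfrac38\log_2\kappa-\tfrac32\big)\ge\tfrac d8\log_2\kappa .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $k=\lfloor\kappa/(14m^2)\rfloor$, so that
$k/m\ge\kappa/(28m^3)\ge4\kappa^{1/4}$. For $l,i\in[m]$ and $j\in[k]$, choose
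numbers $a_{lij}\in[\delta_{li},\delta_{li}+1/(4m)]$ that are algebraically
independent over $\mathbb Q$, where $\delta_{li}$ is the Kronecker symbol. Put
$v_{lij}=\be_i+a_{lij}\be_0$. With $\iota$ uniform on $[m]$ and independent of
the signs, let
\[
X=5m^2k\,s\,\be_\iota+\sum_{l,i,j}\varepsilon_{lij}v_{lij}.
\]
As $\|v_{lij}\|<2$, we have $D\le14m^2k\le\kappa$.

Let $J\in[k]^{m\times m}$ have rows $J_1,\dots,J_m$. In instance $(J,l)$, take
\[
\cI=\spn\{v_{liJ_{li}}:i\in[m]\}
=\Big\{x\in\spn(\be_0,\dots,\be_m):x_0=\sum_{i=1}^m a_{liJ_{li}}x_i\Big\}.
\]
As in (a), $W=\sum_i\varepsilon_{liJ_{li}}v_{liJ_{li}}$ gives
Assumption~\ref{as:noise} with $\sigma=1$.

The matrix $A_J=(a_{liJ_{li}})_{l,i}$ is within $1/4$ of the identity in the
$\ell_\infty$ operator norm. Hence all entries of $y=A_J^{-1}(1,\dots,1)^\top$
lie in $[2/3,4/3]$. The vector $\theta_J=\be_0+\sum_iy_i\be_i$ lies in $\cI$ for
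every $l$. Moreover $|\theta_J\cdot v_{lij}|<3$, so
$s\,\theta_J\cdot X\ge(10/3-3)m^2k>0$.

A classifier that succeeds on $(J,l)$ separates the conditional means
$\pm5m^2k\,\be_i$, so $\theta_1,\dots,\theta_m>0$. For such $\theta$, let
$\mathcal A_l(f)$ be the set of $(j_1,\dots,j_m)\in[k]^m$ with
$\theta_0=\sum_ia_{lij_i}\theta_i$. For other $\theta$, let it be empty. By
\eqref{eq:shift}, success requires $J_l\in\mathcal A_l(f)$.

Fix $i$, and let $\mathbb F$ be the field generated over $\mathbb Q$ by the
numbers $a_{li'j}$ with $i'\ne i$. If $j_i$ occurs in a member of
$\mathcal A_l(f)$, then $a_{lij_i}$ lies in the extension of $\mathbb F$ by the
$m$ ratios $\theta_{i'}/\theta_i$, $i'\in\{0,\dots,m\}\setminus\{i\}$. This
extension has transcendence degree at most $m$, while $a_{li1},\dots,a_{lik}$
are algebraically independent over $\mathbb F$. So at most $m$ values of $j_i$
occur, and $|\mathcal A_l(f)|\le m^m$. Lemma~\ref{lem:count} with $h=m$ and
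$p=(m/k)^m$ gives
\[
Q\ge\tfrac{m^2}2\log_2(k/m)-m\ge\tfrac{m^2}8\log_2\kappa . \qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Put $n=d-1$, $\lambda=1/(2n)$ and $c=1+(n-2m+1)\lambda>0$. The $n\times n$
matrix $(\delta_{ij}-\lambda)$ is positive definite. We can therefore choose a
basis $b_0,\dots,b_n$ of $\R^d$ with $b_i\cdot b_j=\delta_{ij}-\lambda$ and
$b_0\cdot b_j=c$ for $i,j\in[n]$. Let $X=sb_0+\sum_{j=1}^n\varepsilon_jb_j$.

A vector $\theta=\sum_{j=1}^n\alpha_jb_j$ gives zero training error for some
bias if and only if $\theta\cdot b_0>\sum_{j=1}^n|\theta\cdot b_j|$, and in that
case $s\,\theta\cdot X>0$. This forces $\sum_j\alpha_j>0$. After scaling to
$\sum_j\alpha_j=1$, the condition reads
\begin{equation}\label{eq:sep}
c>\sum_{j=1}^n|\alpha_j-\lambda| .
\end{equation}
If $\alpha$ has $k$ nonzero entries, the right side is at least
$(n-k)\lambda+(1-k\lambda)=1+(n-2k)\lambda$, with equality when these entries
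all equal $1/k$. Thus \eqref{eq:sep} requires $k\ge m$. It holds for
$\theta_J=\frac1m\sum_{j\in J}b_j$ whenever $J\subseteq[n]$ has size $m$.

In instance $J$, let $\cI=\spn\{b_j:j\in J\}$. Then $\Zs$ is an invertible
linear function of $(s,(\varepsilon_j)_{j\notin J})$. Consequently $\Zs$
separates the labels, and $X-\sum_{j\in J}\varepsilon_jb_j$ is a linear function
of $\Zs$. This is (M2) with nondegenerate noise. By \eqref{eq:shift} and
\eqref{eq:sep}, the coefficient vector $\alpha$ of a successful classifier has
support exactly $J$. Apply Lemma~\ref{lem:count} with $h=1$ and
$p=1/\binom nm$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

\begin{proof}
The modes were checked in Section~\ref{sec:failures}, and the remaining
hypotheses hold for every shift instance.

Consider Example~\ref{ex:one}. A representation with zero training error
determines $s$, so its entropy is at least one bit. Equality holds only if it is
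a function of $s$, that is, if its row space is $\R(0,1,0)$. CSIB selects this
space. Moving along it leaves the label unchanged, so it is removed.

The remaining input is $(\Zi,\eta)$. A representation of rank two has three bits
of entropy. A representation of rank one with zero error is equivalent to
$\Zi+c\eta=4s+\varepsilon+(1+c)\eta$ for some $c$. Its entropy is one bit plus
the entropy of $\varepsilon+(1+c)\eta$. This equals $2$ bits for $c=-1$ and is
at least $2.5$ bits otherwise. The choice $c=-1$ has zero error, so CSIB selects
the direction $(1,0,-1)$. Large moves along this direction change the label, and
CSIB stops. Its normal vector is not in $\cI=\R(1,0,0)$, so it fails by
\eqref{eq:shift}.

In Example~\ref{ex:two}, success requires $\theta\in\spn(a,\be_3)$ and
$\theta_1>0$, so $\theta_2/\theta_1=\tan\alpha$. In Example~\ref{ex:three}, it
requires $\theta$ to be a nonzero multiple of $(\alpha,1)$. In both examples,
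each classifier succeeds for at most one $\alpha$, and the training law does not
depend on $\alpha$. For a fixed random seed, the output is determined by a
finite binary string of answers. The algorithm thus succeeds for at most
countably many $\alpha$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}

Translating a random vector multiplies its transform by a nonvanishing
exponential and adds a constant to $\nabla F/F$. This changes neither zeros nor
residues, so we center $X$ and its summands. The support of $X$ contains a
translate of the support of any summand $W$. Hence $\|X\|\le D$, $\|W\|\le D$
and $W\in\dir(W)$ almost surely.

\begin{Lemma}\label{lem:pure}
For almost every $\xi\in\CC^d$, the following holds for every summand $W$ of $X$
and every zero $\tau$ of $t\mapsto F_W(t\xi)$. The pole of
$t\mapsto(\nabla F_W/F_W)(t\xi)$ at $\tau$ is simple, and $\rho_X(\xi,\tau)$ is
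a positive multiple of $\rho_W(\xi,\tau)$. The real and imaginary parts of both
residues lie in $\dir(W)$.
\end{Lemma}

\begin{proof}
Let $\mathcal Z$ be the zero set of $F_X$, and note that $0\notin\mathcal Z$.
Consider the map $(\lambda,z)\mapsto\lambda z$ on
$(\CC\setminus\{0\})\times\mathcal Z$. By Fact~\ref{fact:zero}, the pairs with
$z$ not regular have an image of measure zero. For regular $z$, the differential
has range $\CC z+T_z\mathcal Z$. It fails to be onto exactly when $z$ is tangent
to $\mathcal Z$. By Sard's theorem, for almost every $\xi$ the line $\CC\xi$
meets $\mathcal Z$ only at regular points, and transversally. Fix such a $\xi$.

The zeros of $F_W$ lie in $\mathcal Z$. By Fact~\ref{fact:zero}, near
$z_0=\tau\xi$ the functions $F_X$ and $F_W$ are nonvanishing multiples of
$\psi^k$ and $\psi^l$, with $k,l\ge1$. Transversality gives
$\xi\cdot\nabla\psi(z_0)\ne0$. The logarithmic gradients of $F_X$ and $F_W$
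differ from $k\nabla\psi/\psi$ and $l\nabla\psi/\psi$ by holomorphic terms. The
poles along the line are therefore simple, and
\[
\frac{\rho_X(\xi,\tau)}k=\frac{\nabla\psi(z_0)}{\xi\cdot\nabla\psi(z_0)}
=\frac{\rho_W(\xi,\tau)}l .
\]
Finally, $\nabla F_W(z)=\E[W\ee^{z\cdot W}]$ lies in $\dir(W)+i\dir(W)$ for
every $z$, and so does the residue.
\end{proof}

The next estimate follows the method of Nevanlinna's lemma on the logarithmic
derivative \cite{hayman}.

\begin{Lemma}\label{lem:logder}
If $\|W\|\le D$, $r>0$ and $\xi$ is uniform on the unit polydisc, then
$\E|(\partial_jF_W/F_W)(r\xi)|\le33\sqrt d\,D$ for every $j$.
\end{Lemma}

\begin{proof}
Condition on the coordinates of $\xi$ other than $\xi_j$. Let
$\phi(\zeta)=F_W(r\xi_1,\dots,r\zeta,\dots,r\xi_d)$, with $\zeta$ in position
$j$. Almost surely $\phi\not\equiv0$. With $K=r\sqrt d\,D$, we have
$\log|\phi(\zeta)|\le K|\zeta|$ for $|\zeta|\ge1$. In the notation of
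Fact~\ref{fact:pj}, it follows that $n(2)\le2\ee K-M(2)$. Since $|x|=2x^+-x$,
the mean of $|\log|\phi||$ on the circle of radius $2$ is at most $4K-M(2)$.

For $|\zeta|\le1$, the integral kernel in Fact~\ref{fact:pj} has modulus at most
$4$, and $|\bar a/(4-\bar a\zeta)|\le1$. The average of $1/|\zeta-a|$ over the
unit disc is at most $2$, its value at $a=0$. Therefore
\[
\E_{\xi_j}\Big|\frac{\phi'(\xi_j)}{\phi(\xi_j)}\Big|
\le4\big(4K-M(2)\big)+3\big(2\ee K-M(2)\big)\le33K-7M(2).
\]
Now average over the other coordinates. We have $\E M(2)=\E\log|F_W(r\xi')|$,
where $\xi'$ is $\xi$ with its $j$th coordinate replaced by a uniform point on
the circle of radius $2$. The law of $\xi'$ is invariant under multiplication by
$\ee^{i\omega}$. Applying Fact~\ref{fact:pj} to $t\mapsto F_W(tr\xi')$ thus
gives $\E M(2)\ge\log|F_W(0)|=0$. Since
$\phi'(\xi_j)/\phi(\xi_j)=r(\partial_jF_W/F_W)(r\xi)$, the lemma follows.
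\end{proof}

\begin{Lemma}\label{lem:hit}
Let $W$ and $r$ be as in Theorem~\ref{thm:list}, let $u\in\dir(W)$ be a unit
vector, and let $\xi$ be uniform on the unit polydisc. With probability at least
$1/2$, the function $t\mapsto F_W(t\xi)$ has a zero $\tau$ with $|\tau|\le r$
and $u\cdot\rho_W(\xi,\tau)\ne0$.
\end{Lemma}

\begin{proof}
Put $\Sigma=\Cov(W)$ and $\beta(t)=u\cdot(\nabla F_W/F_W)(t\xi)$, so that
$\beta'(0)=(\Sigma u)\cdot\xi$. Since $\|\Sigma u\|\ge\sigma^2$, some coordinate
$j$ of $\Sigma u$ has modulus at least $\sigma^2/\sqrt d$. Given the other
coordinates of $\xi$, the event $|\beta'(0)|\le\sigma^2/(2\sqrt d)$ confines
$\xi_j$ to a disc of radius at most $1/2$. Its probability is thus at most
$1/4$.

Let $\Gamma$ be the mean of $|\beta|$ on the circle $|t|=r$. Rotation invariance
and Lemma~\ref{lem:logder} give $\E\Gamma\le33\sqrt d\,D\|u\|_1\le33dD$. By
Markov's inequality, $\PP(\Gamma\ge132dD)\le1/4$. So with probability at least
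$1/2$,
\[
r|\beta'(0)|>150\,dD>\Gamma .
\]
If $\beta$ were holomorphic on a neighborhood of the disc $|t|\le r$, Cauchy's
formula would give $r|\beta'(0)|\le\Gamma$. Hence $\beta$ has a pole in this
disc. By Lemma~\ref{lem:pure} the pole is almost surely simple, so its residue
is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
On each line we have $F_X(0)=1$ and $\log|F_X(t\xi)|\le|t|\sqrt d\,D$. By
Fact~\ref{fact:pj}, there are at most $\ee r\sqrt d\,D\le816\,d^2(D/\sigma)^2$
zeros with $|\tau|\le r$. Each contributes two vectors, which gives the bound on
$|\cL|$.

Consider the vectors from the first $k$ lines that lie in $\dir(W)$, and let
$c_k$ be the codimension of their span in $\dir(W)$. If $c_k>0$, choose a unit
$u\in\dir(W)$ orthogonal to this span. By Lemmas~\ref{lem:pure}
and~\ref{lem:hit}, with conditional probability at least $1/2$ the next line
contributes a vector of $\dir(W)$ that is not orthogonal to $u$. In that case
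$c_{k+1}\le c_k-1$. It follows that
$\E[2^{c_{k+1}}-1]\le\frac34\E[2^{c_k}-1]$. Since $(3/4)^3<1/2$,
\[
\PP(c_T>0)\le2^d(3/4)^T\le\delta . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{Lemma}\label{lem:erm}
If $\theta^*\in L\subseteq\cI$, then the minimum in Step 3 is attained. Every
minimizer ignores $\Zs$ and has risk $q$ in every test environment.
\end{Lemma}

\begin{proof}
A classifier $f$ with $\theta\in\cI$ is a linear classifier of $\Zi$. In any
environment, its risk is
\[
q+(1-2q)\,\PP\big(f(X)\ne\bm1(w^*\cdot\Zi)\big)\ge q,
\]
and $\theta^*$ attains equality. A minimizer in Step 3 therefore has training
risk $q$, which is optimal among all linear classifiers of $\Zi$. By
Assumption~\ref{as:ood}, it is also optimal among them in each test environment,
where the optimum is $q$.
\end{proof}

\begin{Lemma}\label{lem:proj}
Under Assumptions~\ref{as:bounded} and~\ref{as:noise}, $PW$ is a summand of $PX$
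whose covariance has no eigenvalue in $(0,\sigma^2)$. If $\cV=\cU$, then
$\cU=\dir(PW)\oplus\cB^\perp$. If $\cV=\cI$, then $\cI=\dir(PW)$. Under
Assumption~\ref{as:linear}, moreover, $\dir(PX)=\dir(PX')\oplus\dir(PW)$.
\end{Lemma}

\begin{proof}
Assumption~\ref{as:bounded} gives $\cI\subseteq\cB$, so
$\cB^\perp\subseteq\cU$. Hence $P\cV=\cV\cap\cB$ in both cases, and
$\cU=(\cU\cap\cB)\oplus\cB^\perp$. For $u\in\cV\cap\cB$ we have
$u\cdot PW=u\cdot W$. This gives the variance bound and $\dir(PW)=\cV\cap\cB$,
which proves all but the last claim.

Covariances of independent vectors add, so $\dir(PX)=\dir(PX')+\dir(PW)$. It
remains to show that $P\cK\cap P\cV=\{0\}$. Suppose first that $\cV=\cU$ and
$Px=Pu$ with $x\in\cK$, $u\in\cU$. Then $x-u\in\cB^\perp\subseteq\cU$, so
$x\in\cK\cap\cU=\{0\}$. Suppose next that $\cV=\cI$. Let $\Lambda$ be a linear
projection onto $\cI$ that vanishes on $\cK$. Then $\Lambda X=W=PW$ is bounded.
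The rows of $\Lambda$ therefore lie in $\cB$, so $\Lambda P=\Lambda$. Thus
$\Lambda$ vanishes on $P\cK$ and is the identity on $P\cI=\cI$, so these spaces
meet only in $0$.
\end{proof}

By Lemma~\ref{lem:erm}, it suffices to find $L$ within the label budget and to
check that $\theta^*\in L\subseteq\cI$. In parts (a) and (b), the list has at
most $n=d+1700\,d^2\kappa^2T$ elements, and
$\log(2n/\delta)=O(\log(d\kappa/\delta))$.

\begin{proof}[Proof of (a)]
By Theorem~\ref{thm:list} and Lemma~\ref{lem:proj}, the set $\cL\cap\cU$ spans
$\cU$ with probability at least $1-\delta/2$. Apply Fact~\ref{fact:pl} to $\cL$,
with $h=\theta^*$ and failure probability $\delta/2$. Each sign query costs two
labels, so this determines $L$ within the stated budget. By definition,
$\theta^*\in L$. Every $v\in\cL\cap\cU$ satisfies $\theta^*\cdot v=0$, so
$L\subseteq\cU^\perp=\cI$.
\end{proof}

\begin{proof}[Proof of (b)]
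Let $\mathcal C$ be the family of $m$-dimensional subspaces spanned by vectors
of $\cL$. Then $|\mathcal C|\le n^m$. By Theorem~\ref{thm:list} and
Lemma~\ref{lem:proj}, $\cI\in\mathcal C$ with probability at least
$1-\delta/2$. On this event, $\theta^*\in L\subseteq\cI$.

To find the members of $\mathcal C$ that contain $\theta^*$, draw a Gaussian
matrix $\Pi\in\R^{(m+1)\times d}$. Almost surely, $\Pi$ is injective on
$C+\R\theta^*$ for every $C\in\mathcal C$. Then $\Pi C$ is a hyperplane of
$\R^{m+1}$ with a known normal $v_C$, and
\[
\theta^*\in C\iff\Pi\theta^*\in\Pi C\iff(\Pi\theta^*)\cdot v_C=0 .
\]
A sign query for $h=\Pi\theta^*$ at $y$ is a sign query for $\theta^*$ at
$\Pi^\top y$. Fact~\ref{fact:pl} in dimension $m+1$ therefore decides all these
conditions, with failure probability $\delta/2$, using
$O(m\log^2(2m)\log(2n^m/\delta))$ labels. This is within the stated budget.
\end{proof}

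\begin{proof}[Proof of (c)]
The vector $PX$ is a summand of itself, so by Theorem~\ref{thm:list} Step 1 ends
almost surely. If $PX$ is constant, no residues are needed. Every zero of
$F_{PX}$ is a zero of $F_{PX'}$ or of $F_{PW}$. By Lemma~\ref{lem:pure}, almost
surely every vector obtained from a residue lies in $\dir(PX')$ or in
$\dir(PW)$. These two spaces form a direct sum by Lemma~\ref{lem:proj}. Any
basis of $\dir(PX)$ made of such vectors thus contains a basis of $\dir(PW)$.

A maximal independent subset of $\cL$ consists of such a basis of
$\dir(PX)\subseteq\cB$ and the added basis of $\cB^\perp$. By
Lemma~\ref{lem:proj}, it contains a basis of $\cV$. When $\cV=\cU$, the dual
vectors with the complementary indices span $\cI$. In both cases, then, some $m$
of the vectors $a_1,\dots,a_d$ span $\cI$. Since $\theta^*\in\cI$, its
coefficient vector $\alpha$ is supported on these $m$ indices. Hence
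$\theta^*\in L\subseteq\cI$.

It remains to find the support of $\alpha$. For any $y\in\R^d$, the input $x$
defined by $a_j\cdot x=y_j$ for all $j$ has label $\bm1(\alpha\cdot y)$. Divide
$[d]$ into $m$ groups of size at most $\lceil d/m\rceil$. Test a group by
requesting the labels for $\pm y$, where $y$ is Gaussian on that group and zero
elsewhere. If both labels are $1$, then almost surely $\alpha$ vanishes on the
group, and we discard it.

Otherwise we may assume $\alpha\cdot y<0$. Split the support of $y$ into halves,
writing $y=y'+y''$, and request the label for $y'$. If it is $0$, continue with
$y'$. If it is $1$, then $\alpha\cdot y''<0$, and we continue with $y''$. After
at most $\lceil\log_2(d/m)\rceil$ labels we reach an index $j$ with
$\alpha_j\ne0$. Record it, delete it from the group, and test the group again.
At most $m$ tests lead to a search and at most $m$ discard a group. The total is
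at most $m\lceil\log_2(d/m)\rceil+4m$ labels.
\end{proof}

\begin{proof}[Unknown $\mu$ and $\cV$]
Run Steps 1 and 2 for each of the at most six choices, abandoning any run that
would exceed the label budget $Q$. In (a) and (b), take $Q$ with the largest of
the values of $\kappa$ for the available laws. Use two more labels per run to
test whether its subspace contains $\theta^*$, and let $L$ be the intersection
of the subspaces that pass. Almost surely $\theta^*\in L$. If the run with the
correct choice succeeds, then also $L\subseteq\cI$, and Lemma~\ref{lem:erm}
applies.
\end{proof}

\end{document}
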